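# The Square Root Law for Stock Allocation with a Limited Number of Shipments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warehouse divides a fixed stock among $N$ retailers over $H$ days, using $T$ shipments whose dates it may choose. Daily demand vectors are independent and identically distributed, lead times are zero, and stock cannot move between retailers. We determine how much risk pooling this system can achieve, without the balance assumption. Fix $T$, and assume bounded standardized third moments, coefficients of variation in a fixed range, and a bounded safety factor. As $H\to\infty$, the minimal expected shortage is then asymptotic to that of one normal newsvendor with an explicit variance. This holds uniformly in $N$, for nonidentical and correlated retailers. For identical independent retailers the variance is $\sigma^2[NH+N(N-1)\ell]$, where $\ell$ is an explicit constant times $H^{2^{1-T}}(\log H)^{1-2^{1-T}}$. With independent retailers, choosing the dates adaptively does not improve the leading term. For a fixed network of independent retailers with all moments finite and dates set in advance, we also find the leading term of the sales lost relative to complete pooling. It grows like $\sqrt{\log H}$ with two shipments and tends to zero with three. Further results give the number of shipments needed to match daily shipping within a constant factor, and the exponents under power-law demand.

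**Keywords:** multiechelon inventory • risk pooling • balance assumption • shipment timing

## 1. Introduction

This paper concerns a warehouse that receives a fixed stock at the start of a cycle and passes it to $N$ retailers in a few shipments. Stock that has reached a retailer stays there. By delaying part of the allocation, the warehouse can direct stock to the retailers whose demand turned out to be high. We ask how much risk pooling this achieves, when the shipments should leave, and how much stock should be held back.

Two extreme cases are classical. Let the cycle last $H$ days, and let the retailers be identical and independent with daily standard deviation $\sigma$. If everything is shipped at once, safety stock and expected shortage scale with $N\sigma\sqrt H$. If one location serves all demand, they scale with $\sigma\sqrt{NH}$ (Eppen 1979).

The cases in between lead to a dynamic program whose dimension grows with $N$. The usual remedy is the balance assumption of Clark and Scarf (1960), which in effect permits negative shipments. Under that assumption, the argument of Eppen and Schrage (1981) gives the scale

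$$\sigma\sqrt{NH+N(N-1)m}, \tag{1}$$

where $m$ is the length of the final period. This formula cannot be used to design the system. It recommends $m=0$, and it does not involve the number of shipments. Zipkin (1984) and Doğru et al. (2009) study the imbalance that it ignores.

Jönsson and Silver (1987) motivate a long first period followed by a short one. Jackson (1988) studies ship-up-to policies, and Jackson and Muckstadt (1989) and Axsäter et al. (2002) develop two-period approximations. McGavin et al. (1993) pose the design problem that we consider: the number of withdrawals, their dates, their sizes, and their division among retailers. Their simulations indicate that two well-chosen intervals do about as well as four equal ones.

For a given calendar, Marklund and Rosling (2012) obtain a lower bound that becomes tight as $N\to\infty$. Miao et al. (2022) prove asymptotic optimality of Lagrangian policies that may ship in every period. Hu (2026) gives a constant-factor guarantee for a different model, in which the warehouse reorders from a supplier. We know of no earlier result that gives the optimal cost as a function of $N$, $H$, and the number of shipments.

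Our starting point is Jackson et al. (2019), who replace the dynamic program by a robust model. In a relaxed two-period version with identical retailers, they find a central reserve proportional to $\sqrt N$. Their experiments measure the share of the pooling benefit that a policy captures, and they compare equal with unequal periods. They use log-normal demand, noting the doubts about pooling under heavy tails raised by Bimpikis and Markakis (2016). The period lengths are inputs to their model.

We return to their stochastic problem and make the calendar a decision. Our main result, Theorem 2, solves it to leading order for a fixed number $T$ of shipments and a long cycle. It assumes third-moment bounds, coefficients of variation in a fixed range, and a bounded safety factor. The true optimal cost is governed by (1), with $m$ equal to an explicit length $\ell$. The theorem is uniform in $N$ and extends to nonidentical and correlated retailers. For independent retailers, its lower bound also covers shipment dates that react to demand.

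For large networks of identical independent retailers, two consequences follow. The length $\ell$ is a sharp threshold for the balance assumption, and a reserve of order $\sigma\sqrt{NH}$ is far too small.

The other results complete the picture. Theorem 1 gives two-sided bounds for every demand law with a finite mean. Theorem 3 finds the leading term of the loss relative to complete pooling in a fixed network. Theorem 4 counts the shipments needed to match daily shipping within a constant factor. Theorem 5 treats power-law tails and shows that no lower moment can replace the third in Theorem 2.

Schedules in which each interval is roughly the square root of the previous one are known in other fields. Iterates of $\sqrt{x\log x}$ appear in multistage sampling (Bartroff 2006). Related schedules limit the number of re-solves in revenue management (Jasin and Kumar 2012, Bumpensanti and Wang 2020, Li et al. 2024). We use that idea. Our contribution is the exact law for stock allocation, including its constants, its dependence on the network, and matching lower bounds.

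## 2. Stock Allocation with a Free Calendar

### 2.1. Expected Value Formulation

Daily demand vectors are nonnegative, independent across days, and identically distributed. Retailer $i$ has finite daily mean $\mu_i$, and $\mu_+=\sum_i\mu_i$. Let $D_i(t)$ be its demand in days $1,\dots,t$, and put $D_i(t,t')=D_i(t')-D_i(t)$. Dropping the subscript denotes a sum over retailers. All demand is observed, and $\mathcal F_t$ is the history through day $t$.

The retailers start empty, and the warehouse starts with $v_0\ge0$ units. The system safety stock is $g=v_0-\mu_+H$.

A *calendar* is a sequence of integers

$$H=r_1\ge r_2\ge\dots\ge r_T\ge r_{T+1}=0.$$

Shipment $k$ reaches all retailers at time $t_k=H-r_k$, when $r_k$ days remain. Ties are allowed, so $T$ is an upper limit on the number of shipment dates. A calendar is *fixed* if it is deterministic, and *adaptive* if the $t_k$ are stopping times.

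Let $X_{ik}$ be the total sent to retailer $i$ in the first $k$ shipments. It must be $\mathcal F_{t_k}$-measurable, with $0\le X_{i1}\le\dots\le X_{iT}$ and $\sum_iX_{iT}\le v_0$. Define

$$B_k=\sum_i\big(D_i(t_{k+1})-X_{ik}\big)^+,\qquad L=\sum_i\max_k\big(D_i(t_{k+1})-X_{ik}\big)^+ .$$

We consider two objectives.

- *Weighted backorders* are $\mathrm E\sum_kw_kB_k$, with all $w_k>0$ and $w_T=1$. For a given calendar, this is the problem of Jackson et al. (2019, Section 2.1) with weights common to all retailers.
- *Lost sales* are $\mathrm EL$. The quantity $L$ is the demand lost under the same shipments if customers do not wait.

Note that $B_T\le L\le\sum_kB_k$.

In the lost-sales system, the unsold stock is $I=v_0-D(H)+L$. We call $M=L+I$ the *mismatch*. Under complete pooling its mean would be $\Pi=\mathrm E|D(H)-v_0|$. Since $L\ge B_T\ge(D(H)-v_0)^+$, we have

$$I\ge\sum_i\big(X_{iT}-D_i(H)\big)^+,\qquad \mathrm EM=2\,\mathrm EL+g\ \ge\ \Pi . \tag{2}$$

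We call a policy *admissible* if its calendar is fixed, or if its calendar is adaptive and the retailers are independent. Every policy that we construct has a fixed calendar.

### 2.2. Target Policies and Windows

For integers $0\le r'\le r\le H$, define the *imbalance cost*

$$e(r,r')=\sum_i\min_{y}\Big\{\mathrm E\big(D_i(r-r')-y\big)^++\mathrm E\big(y-D_i(r)\big)^+\Big\}. \tag{3}$$

A retailer stocked to level $y$ with $r$ days remaining should last until its next delivery, when $r'$ days remain. It should also sell those $y$ units before the cycle ends. The two terms measure the two ways to fail. Each minimum is attained at some $y\ge0$.

We describe policies by cumulative *requests* $\hat X_{ik}$, which are nonnegative, nonanticipatory, and nondecreasing in $k$. The warehouse meets the requests while it can. When it first cannot, it ships all remaining stock without exceeding any request. The *target policy* with levels $y_{ik}\ge0$ has requests

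$$\hat X_{ik}=\max_{j\le k}\{D_i(t_j)+y_{ij}\}.$$

**Lemma 1.** (a) *Each of $B_1,\dots,B_T$ and $L$ exceeds its value under $\hat X$ by at most $\Delta=(\sum_i\hat X_{iT}-v_0)^+$.*

(b) *On a fixed calendar, the target policy whose levels attain the minima in $e(r_k,r_{k+1})$ satisfies*

$$\mathrm EM\le\Pi+2\sum_{k=1}^Te(r_k,r_{k+1}).$$

All proofs are collected in the appendix.

For $r>r'$, say that a calendar *skips the window* $(r,r')$ if $r_k\ge r$ and $r_{k+1}\le r'$ for some $k$.

**Lemma 2.** *If a fixed calendar skips $(r,r')$, then $\mathrm EM\ge e(r,r')$. Every admissible policy satisfies*

$$\mathrm P\{\text{the calendar skips }(r,r')\}\cdot e(r,r')\le3\,\mathrm EM .$$

We use this lemma with the following *window principle*. Take integers $H=\rho_1>\dots>\rho_T\ge1$. If $r_T\ge\rho_T$, the calendar skips $(\rho_T,0)$. Otherwise it skips $(\rho_k,\rho_{k+1})$ for some $k<T$, namely the largest $k$ with $r_k\ge\rho_k$.

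## 3. Solving the Design Problem

### 3.1. The General Case: A Bottleneck Path

Let $e_T^*$ be the minimum over fixed calendars of $\max_ke(r_k,r_{k+1})$. Once (3) has been tabulated, this bottleneck path problem takes $O(TH^2)$ operations.

**Theorem 1.** *For all $N,H,T,v_0$ and every demand law with finite means,*

$$\max\{\Pi,e_T^*\}\ \le\ \inf_{\text{fixed-calendar policies}}\mathrm EM\ \le\ \Pi+2Te_T^* .$$

*A target policy meets the upper bound. Every admissible policy has $\mathrm EM\ge\max\{\Pi,e_T^*/(3T)\}$.*

For fixed $T$, the optimal mismatch therefore has the order of the pooled mismatch plus a quantity computed from the marginal demand laws. We next obtain the leading constant.

### 3.2. Long Cycles: The Square Root Law

Let $\sigma_i$ and $\psi_i=\sigma_i/\mu_i$ be the daily standard deviation and coefficient of variation at retailer $i$. Put $\sigma_+=\sum_i\sigma_i$, and let $\sigma_0\le\sigma_+$ be the standard deviation of total daily demand.

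**Assumption 1.** For a constant $K$, we have $K^{-1}\le\psi_i\le K$ for all $i$. Each retailer's daily demand, and the total daily demand, has third absolute central moment at most $K$ times the cube of its standard deviation.

The number and sizes of the retailers are unrestricted. For independent retailers, the condition on the total follows from the others by Rosenthal's inequality, after enlarging $K$.

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Write $G(z)=\mathrm E(Z-z)^+$.

**Lemma 3.** *Let $W$ be a centered sum of $n\ge1$ i.i.d. variables with standard deviation $\sigma>0$ and third absolute central moment at most $K\sigma^3$. There is an absolute constant $C$ such that, for all real $z$,*

$$\big|\mathrm E(W-z\sigma\sqrt n)^+-\sigma\sqrt n\,G(z)\big|\le \frac{CK\sigma}{1+z^2}.$$

The general form of (1), and the shortage that it predicts, are

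$$s(m)^2=\sigma_0^2(H-m)+\sigma_+^2m,\qquad F(m)=\mathrm E\big(s(m)Z-g\big)^+ .$$

At time $t=H-m$, define the system slack and the *balanced allocation* by

$$S=v_0-D(t)-\mu_+m,\qquad X_i^*=D_i(t)+\mu_im+\frac{\sigma_i}{\sigma_+}S . \tag{4}$$

**Lemma 4.** *Under Assumption 1, let $0\le m\le H$ be an integer and let $\Psi=\mathrm E[(\sigma_+\sqrt m\,Z-S)^+\mid\mathcal F_t]$, with $Z$ independent of demand. Every $\mathcal F_t$-measurable vector $x$ with $\sum_ix_i\le v_0$ satisfies*

$$\mathrm E\Big[\sum_i(D_i(H)-x_i)^+\,\Big|\,\mathcal F_t\Big]\ge\Psi-CK\sigma_+ .$$

*For $x=X^*$, the left side is at most $\Psi+CK\sigma_+$. Moreover, $|\mathrm E\Psi-F(m)|\le CK\sigma_+$.*

The remaining question is how small $m$ can be while $X^*$ stays nearly attainable. An informal argument suggests the answer.

With $r$ days remaining and the next shipment due when $r'$ remain, the natural target is $\mu_i(r-r'/2)$. It lies about $z_i=r'/(2\psi_i\sqrt r)$ standard deviations from each failure in (3). The imbalance cost is then roughly $\sum_i\sigma_i\sqrt r\,e^{-z_i^2/2}$. We can shorten $r'$ until this cost reaches the scale $\sigma_+\sqrt m$ of the final period.

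This leads to the following definitions. For $k<T$, put $\theta_k=2^{1-k}-2^{1-T}$, and let $u_k>0$ solve

$$\sum_i\frac{\sigma_i}{\sigma_+}\exp\Big(-\frac{u_k^2}{2\psi_i^2}\Big)=H^{-\theta_k/2}. \tag{5}$$

If all $\psi_i$ equal $\psi$, then $u_k=\psi\sqrt{\theta_k\log H}$. Set

$$\ell_1=H,\qquad \ell_{k+1}=2u_k\sqrt{\ell_k},\qquad \ell=\ell_T . \tag{6}$$

Under Assumption 1, $u_k$ has order $\sqrt{\log H}$. Hence $\ell_k$ has order $H^{2^{1-k}}(\log H)^{1-2^{1-k}}$.

Finally, write $s=s(\ell)$ and $q=H\sigma_0^2/\sigma_+^2$. For identical independent retailers, $q=H/N$.

**Theorem 2.** *Fix $T\ge2$, $K$, and the weights. Consider all instances that satisfy Assumption 1 and $|g|\le Ks$. The following hold for either objective as $H\to\infty$, uniformly over these instances.*

(1) *The optimal cost over admissible policies is*

$$(1+o(1))\;s\,G(g/s),\qquad\text{where } s^2=\sigma_0^2(H-\ell)+\sigma_+^2\ell .$$

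(2) *Fix $\varepsilon\in(0,\frac12)$. Let*

$$m=\big\lceil\max\{(1+\varepsilon)\ell,\ q^{2/3}\}\big\rceil,\qquad r_k=\max\{\lceil(1+\varepsilon)\ell_k\rceil,m\}\quad(2\le k\le T).$$

*Use the targets $y_{ik}=\mu_i(r_k-r_{k+1}/2)$ for $k<T$, and the final request $\hat X_{iT}=\max\{\hat X_{i,T-1},X_i^*\}$. This policy costs at most $sG(g/s)+(\varepsilon+o(1))s$.*

For identical independent retailers, the theorem gives $s=\sigma\sqrt{NH+N(N-1)\ell}$. The following table shows when this is asymptotic to Eppen's pooled scale, for $N\ge2$.

| Shipments | $\ell$ | $s\sim\sigma\sqrt{NH}$ if and only if |
|---|---|---|
| 2 | $\psi\sqrt{2H\log H}$ | $N=o\big((H/\log H)^{1/2}\big)$ |
| 3 | $3^{1/4}\psi^{3/2}H^{1/4}(\log H)^{3/4}$ | $N=o\big((H/\log H)^{3/4}\big)$ |
| $T$ | given by (6) | $N=o\big((H/\log H)^{1-2^{1-T}}\big)$ |

Timing can matter more than frequency. Take such retailers with $g=0$, and let $N$ and $H$ grow. By Lemma 4, $T$ equal periods leave at least a fraction $T^{-1/2}-o(1)$ of the shortage incurred by shipping everything at once. Two well-timed shipments leave a vanishing fraction.

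The next result applies when the final period contributes a nonvanishing share of $s^2$.

**Corollary 1.** *In the setting of Theorem 2, suppose that $q\le K\ell$, and fix $\varepsilon\in(0,\frac12)$.*

(a) *For every integer $m\in[(1+\varepsilon)\ell,H]$, some fixed calendar with $r_T=m$ has optimal cost $(1+o(1))F(m)$.*

(b) *There is $c>0$ such that, for large $H$, every policy on a fixed calendar with $r_T\le(1-\varepsilon)\ell$ costs at least $H^cs$.*

Above the threshold, the prediction of the balance assumption can be attained. Below it, that assumption predicts a further saving, while the true cost rises by a power of $H$.

**Corollary 2.** *In the setting of Theorem 2, let the retailers be identical and independent, and let $N\to\infty$. Every policy with cost $O(s)$ retains at least*

$$(1-o(1))\,N\sigma\sqrt{H\log\min\{N,H/\ell\}}$$

*units at the warehouse after its first shipment. If $N\ge H/\ell$, the policy of Theorem 2 retains $1+\varepsilon+o(1)$ times this amount.*

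The $\sqrt N$ law for the reserve in the relaxed robust model thus does not carry over to expected shortages. System safety stock can follow a $\sqrt N$ law, but only if the warehouse initially holds back at least order $N\sigma\sqrt H$.

### 3.3. A Fixed Network: The Loss Relative to Complete Pooling

For a fixed network of independent retailers, Theorem 2 shows that two shipments already attain the pooled cost to leading order. We now find the leading term of the difference.

**Theorem 3.** *Fix $T\ge2$ and $N\ge2$ independent retailers whose demands have positive variances and all moments finite. Let $H\to\infty$ with $g/(\sigma_0\sqrt H)\to\gamma\in\mathbb R$. Put*

$$\pi_i=\sigma_i^2/\sigma_0^2,\qquad \psi^\circ=\max_i\psi_i\sqrt{2(1-\pi_i)},$$

*and define $\ell_k^\circ$ by (6) with $u_k=\psi^\circ\sqrt{\theta_k\log H}$. Over fixed-calendar policies,*

$$\inf\ \mathrm EL-\mathrm E\big(D(H)-v_0\big)^+=(1+o(1))\,\frac{\varphi(\gamma)(\sigma_+^2-\sigma_0^2)}{2\sigma_0}\,\frac{\ell_T^\circ}{\sqrt H}.$$

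With one shipment, this loss has order $\sqrt H$. With two shipments and identical retailers, it is asymptotic to

$$\varphi(\gamma)\,\sigma\psi\,(N-1)^{3/2}\sqrt{\log H}.$$

With three, it has order $H^{-1/4}(\log H)^{3/4}$. The expected number of sales lost through decentralization then tends to zero, even though total demand grows without bound.

## 4. Varying the Number of Shipments and the Demand Tail

### 4.1. Matching Daily Shipments

We now allow $T$ to vary. Define

$$b^*=\sigma_+\sqrt{1+q},\qquad T^*=\log_2\frac{\log H}{\log(2+q)} .$$

**Theorem 4.** *Let Assumption 1 hold, with $g=0$ and $H\ge2$. There are $c,C>0$, depending only on $K$, with the following properties.*

(a) *Every admissible policy, with any number of shipments, has $\mathrm EL\ge cb^*$.*

(b) *Some fixed-calendar target policy with $T\le T^*+C$ has $\mathrm EL\le Cb^*$.*

(c) *If an admissible policy has $\mathrm EL\le Ab^*$, then $T\ge T^*-C_A$, where $C_A$ depends only on $A$ and $K$.*

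For identical independent retailers, a bounded number of shipments suffices when $N\le H^{1-\varepsilon}$ for a fixed $\varepsilon>0$. When $N\ge H$, the number required is $\log_2\log H+O(1)$.

### 4.2. Power-Law Demand

For $\alpha>1$, define

$$a_1=\min\{\alpha,2\},\qquad a_{j+1}=\min\{2a_j,\ 1+(\alpha-1)a_j\}.$$

**Theorem 5.** *Let the retailers be identical and independent, with a fixed daily demand law satisfying $\mathrm P\{\xi>x\}=x^{-\alpha+o(1)}$ as $x\to\infty$. Let $g=0$, and fix $T\ge1$ and $\varepsilon>0$. For all sufficiently large $H$ and all $N$, the infimum over admissible policies satisfies*

$$\max\Big\{\frac\Pi2,\ NH^{1/a_T-\varepsilon}\Big\}\le\inf\mathrm EL\le\frac\Pi2+NH^{1/a_T+\varepsilon}.$$

The exponent $1/a_T$ has four regimes.

| Tail index | Behavior of $1/a_T$ |
|---|---|
| $\alpha\ge3$ | equals $2^{-T}$ |
| $2<\alpha<3$ | has order $(\alpha-1)^{-T}$ |
| $\alpha=2$ | equals $1/(T+1)$ |
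| $1<\alpha<2$ | decreases to $2-\alpha>0$ |

For each $\alpha<3$, we have $a_T<2^T$ once $T$ is large. Hence Theorem 2 cannot hold for all $T$ under a moment condition of order below three. Log-normal demand has all moments, so Theorem 2 does apply to it.

## 5. Conclusion

For long cycles under Assumption 1, the optimal cost of stock allocation is given by the Eppen–Schrage formula at one particular final period length. That length measures what $T$ shipments can accomplish. Fixed targets followed by one balancing shipment attain it.

The model has common shipment dates, zero lead times, stationary demand, and shortage weights common to all retailers. Theorems 2, 3, and 5 are asymptotic, and we have not measured their accuracy for short cycles. The analogue of Theorem 3 for growing $N$ or adaptive calendars remains open.

## Appendix. Proofs

The positive constants $c$ and $C$ may change from line to line. In A.6–A.8, constants and error terms depend only on $K$, $T$, the weights, and $\varepsilon$, and in A.8 also on the assumed cost bound.

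### A.1. Proof of Lemma 1

The shortfall $\hat X_{ik}-X_{ik}$ is zero until the warehouse runs out, and it is nondecreasing afterward. At $k=T$ the shortfalls sum to $\Delta$. This proves (a).

For (b), put

$$U=\sum_{i,k}\big(D_i(t_k,t_{k+1})-y_{ik}\big)^+,\qquad V=\sum_{i,k}\big(y_{ik}-D_i(t_k,H)\big)^+ .$$

Lost sales under $\hat X$ are at most $U$. Also, $\sum_i\hat X_{iT}\le D(H)+V$. Part (a) gives $L\le U+V+(D(H)-v_0)^+$, and therefore

$$M\le|D(H)-v_0|+2(U+V).$$

Take expectations. ∎

### A.2. Proof of Lemma 2

Let $t=H-r$ and $t'=H-r'$. Let $Y_i$ be the total shipped to retailer $i$ at times up to and including $t$, minus $D_i(t)$. It is $\mathcal F_t$-measurable. Put $Q=Q_1+Q_2$, where

$$Q_1=\sum_i\big(D_i(t,t')-Y_i\big)^+,\qquad Q_2=\sum_i\big(Y_i-D_i(t,H)\big)^+ .$$

By (3), $\mathrm E[Q\mid\mathcal F_t]\ge e(r,r')$. On the event $A$ that the window is skipped, $L\ge Q_1$, and (2) gives $I\ge Q_2$. Thus $M\ge Q$ on $A$. This proves both claims for fixed calendars.

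Now let the retailers be independent. Suppose that $d_i$ are independent and integrable, and that each $f_i$ is nondecreasing and 1-Lipschitz. We claim that

$$\mathrm E\Big|\sum_i\big(f_i(d_i)-\mathrm Ef_i(d_i)\big)\Big|\le \mathrm E\Big|\sum_i(d_i-\mathrm Ed_i)\Big| . \tag{7}$$

Call the two sums $a$ and $a+b$. Both $a$ and $b$ are nondecreasing in each $d_i$, and $\mathrm Eb=0$. Nondecreasing functions of independent variables are nonnegatively correlated (Harris 1960), so $\mathrm E[b\operatorname{sign}a]\ge0$. Since $|a+b|\ge|a|+b\operatorname{sign}a$, (7) follows.

Apply (7) to $Q_1$ and to $-Q_2$, conditionally on $\mathcal F_t$. With Jensen's inequality, this gives

$$\mathrm E\big|Q_j-\mathrm E[Q_j\mid\mathcal F_t]\big|\le\mathrm E|D(H)-\mu_+H|\le2\Pi,\qquad j=1,2.$$

The positive part of a centered variable has half its mean absolute value. Therefore

$$\mathrm P(A)\,e(r,r')\le \mathrm E[Q;A]+\mathrm E\big(\mathrm E[Q\mid\mathcal F_t]-Q\big)^+\le\mathrm EM+2\Pi\le3\,\mathrm EM .\qquad∎$$

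### A.3. Proof of Theorem 1

The upper bound is Lemma 1(b). A fixed calendar skips each of its own nonempty windows, and $e(r,r)=0$. Lemma 2 and (2) give the lower bound for fixed calendars.

For the last claim, assume $e_T^*>0$. Put $\rho_1=H$, and let $\rho_{k+1}$ be the smallest $r'\in\{0,\dots,\rho_k\}$ with $e(\rho_k,r')<e_T^*$. The definition of $e_T^*$ forces $\rho_{T+1}\ge1$. Hence $e(\rho_k,\rho_{k+1}-1)\ge e_T^*$ for every $k\le T$.

Every calendar skips one of these $T$ windows: take the largest $k\le T$ with $r_k\ge\rho_k$. Some window is therefore skipped with probability at least $1/T$. Apply Lemma 2. ∎

### A.4. Proof of Lemma 3

The nonuniform Berry–Esseen inequality (Nagaev 1965) states that

$$\big|\mathrm P\{W\le x\sigma\sqrt n\}-\Phi(x)\big|\le\frac{CK}{\sqrt n\,(1+|x|)^3}.$$

For $z\ge0$, integrate over $x\ge z$ and multiply by $\sigma\sqrt n$. For $z<0$, apply that case to $-W$ and use $(w-b)^+=w-b+(b-w)^+$. ∎

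### A.5. Proof of Lemma 4

Put $b_i=x_i-D_i(t)-\mu_im$, so that $\sum_ib_i\le S$. By Lemma 3, the conditional expectation is within $CK\sigma_+$ of

$$\sum_i\mathrm E\big[(\sigma_i\sqrt m\,Z-b_i)^+\mid\mathcal F_t\big].$$

This sum is at least $\Psi$, by subadditivity of the positive part. It equals $\Psi$ when $b_i=\sigma_iS/\sigma_+$.

Finally, $\mathrm E\Psi=\mathrm E(D(t)-\mu_+t+\sigma_+\sqrt m\,Z-g)^+$. Condition on $Z$ and apply Lemma 3 to total demand. If $m$, $t$, or $\sigma_0$ is zero, the corresponding approximation is exact. ∎

### A.6. Proof of Theorem 2

We use the elementary bounds

$$\sigma_+^2\max\{q,\ell\}\le s^2\le\sigma_+^2(q+\ell),\qquad |F(m)-F(m')|\le|s(m)-s(m')| . \tag{8}$$

In particular, $\sigma_+=o(s)$. Also, $G(K)s\le F(\ell)\le(K+1)s$, so an error $o(s)$ is a relative error $o(1)$.

For a fixed $\lambda>0$ and $k<T$, put

$$\Gamma_k(\lambda)=\sum_i\sigma_i\sqrt{\ell_k}\,G(\lambda u_k/\psi_i).$$

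For some $c=c(\lambda)>0$ and all large $H$,

$$\Gamma_k(\lambda)\le H^{-c}\sigma_+\sqrt\ell\ \text{ if }\lambda>1,\qquad \Gamma_k(\lambda)\ge H^{c}\sigma_+\sqrt\ell\ \text{ if }\lambda<1. \tag{9}$$

To see this, note that every $z=u_k/\psi_i$ has order $\sqrt{\log H}$. Hence

$$G(\lambda z)=e^{-z^2/2}\,e^{-(\lambda^2-1)z^2/2}\,H^{o(1)}.$$

Now use (5) and $\sqrt{\ell_k}\,H^{-\theta_k/2}=\sqrt\ell\,H^{o(1)}$.

**Upper bound.** Consider the policy in part (2). Choose $\eta>0$ and $\lambda$ with $1<\lambda<(1-2\eta)\sqrt{1+\varepsilon}$. Put

$$U=\sum_{k<T}\sum_i\big(D_i(t_k,t_{k+1})-y_{ik}\big)^+,\qquad V=\sum_{k<T}\sum_i\big(y_{ik}-D_i(t_k,t_T)-(1-\eta)\mu_im\big)^+ .$$

The terms with $r_k=m$ vanish. Every other term has the form $(\pm W-b)^+$, where $W$ is retailer $i$'s centered demand over at most $r_k$ days and $b\ge(1-2\eta)\mu_ir_{k+1}/2$. For those $k$, we have $r_k\le2\ell_k$ and

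$$\frac{r_{k+1}}{2\sqrt{r_k}}\ge\big(\sqrt{1+\varepsilon}-o(1)\big)u_k .$$

The normal loss $\mathrm E(\sigma\sqrt nZ-b)^+$ increases with $n$. Lemma 3 and (9) therefore give

$$\mathrm E(U+V)\le C\sum_{k<T}\Gamma_k(\lambda)+C\sigma_+=o(s).$$

Since $\sum_iX_i^*=v_0$ and $\mu_i\ge\sigma_i/K$, the excess request in Lemma 1 satisfies

$$\Delta=\sum_i\big(\hat X_{i,T-1}-X_i^*\big)^+\le V+\Big(-S-\frac{\eta\sigma_+m}{K}\Big)^+ .$$

We have $\mathrm ES^2\le g^2+\sigma_0^2H\le Cs^2$. By (8) and the choice of $m$, we also have $s\le C\sigma_+m^{3/4}$. The inequality $(x-b)^+\le x^2/(4b)$ for $b>0$ now yields

$$\mathrm E\Delta\le o(s)+\frac{Cs^2}{\sigma_+m}=o(s).$$

By Lemma 1(a), the realized cost under either objective is at most

$$\sum_i(D_i(H)-X_i^*)^++C(U+\Delta).$$

By Lemma 4, its mean is at most $F(m)+o(s)$. Finally,

$$s(m)^2-s^2\le\sigma_+^2(\varepsilon\ell+q^{2/3}+1)\le(\varepsilon+o(1))s^2 .$$

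Together with (8), this proves part (2).

**Lower bound.** Fix $\varepsilon\in(0,\frac12)$. It suffices to consider admissible policies with cost at most $F(\ell)$. Such a policy has $\mathrm EL\le Cs$, and so $\mathrm EM\le Cs$. Both objectives are at least $\mathrm EB_T$.

*Case 1: $\ell\le\varepsilon q$.* Lemma 4 with $m=0$ gives $\mathrm EB_T\ge F(0)-o(s)$. Since $s^2-s(0)^2\le\varepsilon s^2$, we obtain $\mathrm EB_T\ge F(\ell)-(\varepsilon+o(1))s$.

*Case 2: $\ell>\varepsilon q$.* Here $s\le C\sigma_+\sqrt\ell$. Put $\rho_1=H$ and $\rho_k=\lfloor(1-\varepsilon)\ell_k\rfloor$ for $2\le k\le T$.

Fix $k<T$, and write $(r,r')=(\rho_k,\rho_{k+1})$. In (3), keep only the first term if $y\le\mu_i(r-r'/2)$, and only the second term otherwise. By Lemma 3,

$$e(r,r')\ge\sum_i\sigma_i\sqrt{r-r'}\;G\Big(\frac{r'}{2\psi_i\sqrt{r-r'}}\Big)-C\sigma_+ .$$

We have $r'=o(r)$ and $r'/(2\sqrt{r-r'})\le(\sqrt{1-\varepsilon}+o(1))u_k$. Thus (9) gives

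$$e(\rho_k,\rho_{k+1})\ge H^c\sigma_+\sqrt\ell\qquad(k<T). \tag{10}$$

By Lemma 2, each of these windows is skipped with probability $o(1)$. Let $m=\rho_T$. The window principle shows that $A=\{r_T\ge m\}$ has probability $1-o(1)$.

The event $A$ belongs to $\mathcal F_{H-m}$, and on $A$ all shipments have been made by time $H-m$. Lemma 4 gives

$$\mathrm EB_T\ge\mathrm E[\Psi;A]-C\sigma_+ .$$

Since $\mathrm E\Psi^2\le2\sigma_+^2m+2\,\mathrm ES^2\le Cs^2$, the Cauchy–Schwarz inequality gives $\mathrm E[\Psi;A^c]=o(s)$. Hence $\mathrm EB_T\ge F(m)-o(s)$. Because $s^2-s(m)^2\le(\varepsilon+o(1))s^2$, we again obtain $\mathrm EB_T\ge F(\ell)-(\varepsilon+o(1))s$.

All estimates are uniform over the instances. Letting $\varepsilon\downarrow0$ proves part (1). ∎

### A.7. Proof of Corollary 1

For (a), use the construction in Theorem 2(2) with the given $m$. The proof of the bound $F(m)+o(s)$ used only $m\ge\max\{(1+\varepsilon)\ell,q^{2/3}\}$, which holds for large $H$. Lemma 4 gives the matching lower bound, and $F(m)\ge F(\ell)\ge G(K)s$.

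For (b), use the windows in (10) with $\varepsilon/2$ in place of $\varepsilon$. The derivation of (10) did not use the condition defining Case 2. The calendar skips one of these windows, so $\mathrm EM\ge H^c\sigma_+\sqrt\ell$.

Now $s\le C\sigma_+\sqrt\ell$ and $\mathrm EL=(\mathrm EM-g)/2$. Either objective is at least a constant times $\mathrm EL$. Reducing $c$ completes the proof. ∎

### A.8. Proof of Corollary 2

Let $R=v_0-\sum_iX_{i1}$ and $z=(R-g)/(N\sigma\sqrt H)$. By (2), Lemma 3, and convexity of $G$,

$$O(s)=\mathrm EI\ge\sum_i\mathrm E\big(X_{i1}-D_i(H)\big)^+\ge N\sigma\sqrt H\,G(z)-CN\sigma .$$

Thus $G(z)\le C\min\{N,H/\ell\}^{-1/2}$, which tends to zero. Since $\log G(z)\sim-z^2/2$ as $z\to\infty$, and $g=o(N\sigma\sqrt H)$, the lower bound follows.

If $N\ge H/\ell$, then $q\le\ell$, and the policy of Theorem 2 retains

$$g+\frac{\mu_+r_2}{2}=(1+\varepsilon+o(1))N\sigma\sqrt{\theta_1H\log H}.$$

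Finally, $\log(H/\ell)\sim\theta_1\log H$. ∎

### A.9. Proof of Theorem 3

Constants may now depend on the fixed network. Write

$$J=L-(D(H)-v_0)^+,\qquad \kappa=\frac{\varphi(\gamma)(\sigma_+^2-\sigma_0^2)}{2\sigma_0}.$$

Then $0\le J\le v_0$. Moreover, $J=L$ if $D(H)\le v_0$, and $J=I$ otherwise.

We use the following moderate deviation theorem (Michel 1976). Let $W_n$ be a centered sum of $n$ i.i.d. variables with variance $\tau^2>0$ and all moments finite. For every fixed $A$, uniformly in $0\le z\le A\sqrt{\log n}$,

$$\mathrm P\{W_n>z\tau\sqrt n\}=(1+o(1))(1-\Phi(z)). \tag{11}$$

We also use $\ell_k^\circ H^{-\theta_k}=\ell_T^\circ H^{o(1)}$. Fix $\varepsilon\in(0,\frac12)$.

**Step 1: The final period.** Let $m$ have the order of $\ell_T^\circ$, let $S$ be as in (4), and let $Y_i$ be retailer $i$'s centered demand in the last $m$ days. Define

$$h(x)=\mathrm E\Big[\sum_i\Big(Y_i-\frac{\sigma_ix}{\sigma_+}\Big)^+-\Big(\sum_iY_i-x\Big)^+\Big].$$

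The expression in brackets is nonnegative. We claim that

$$\mathrm Eh(S)\ \sim\ \mathrm E\big[h(S);\,|S|\le m^{3/4}\big]\ \sim\ \frac{\kappa m}{\sqrt H} . \tag{12}$$

Write $h=\sum_if_i-f_0$, where

$$f_i(x)=\mathrm E\Big(Y_i-\frac{\sigma_ix}{\sigma_+}\Big)^+-\frac{\sigma_i}{\sigma_+}(-x)^+,\qquad f_0(x)=\mathrm E\Big(\sum_iY_i-x\Big)^+-(-x)^+ .$$

Each of these functions is nonnegative and unimodal, with maximum $O(\sqrt m)$ at zero. Each is $O(m^{3/2}/x^2)$, by third moments. Fubini's theorem gives $\int f_i=\sigma_+\sigma_im/2$ and $\int f_0=\sigma_0^2m/2$.

These functions, and their restrictions to $|x|\le m^{3/4}$, have total variation $O(\sqrt m)$. By the Berry–Esseen inequality, replacing $S$ by a normal variable with the same mean and variance changes their expectations by $O(\sqrt{m/H})$.

That normal density is $O(H^{-1/2})$ everywhere. On $|x|\le m^{3/4}=o(\sqrt H)$ it equals $(\varphi(\gamma)+o(1))/(\sigma_0\sqrt H)$. Outside this interval each function has integral $O(m^{3/4})$. This proves (12).

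**Step 2: Lower bound.** Put $\rho_1=H$ and $\rho_k=\lfloor(1-\varepsilon)\ell_k^\circ\rfloor$ for $2\le k\le T$.

First suppose that $r_T\ge m:=\rho_T$. The two conditional bounds in Lemma 4 give $\mathrm E[J\mid\mathcal F_{H-m}]\ge h(S)-C$. We have $J\ge0$ and $\mathrm P\{|S|\le m^{3/4}\}=O(m^{3/4}/\sqrt H)$. Hence (12) gives

$$\mathrm EJ\ge(1-\varepsilon-o(1))\,\kappa\,\ell_T^\circ/\sqrt H .$$

Otherwise the calendar skips $(r,r')=(\rho_k,\rho_{k+1})$ for some $k<T$. Put $t=H-r$ and $t'=H-r'$, and let $S$ now be the slack at time $t$. For a suitable $C$, the event $|S|\le C\sqrt r$ has probability at least $c\sqrt{r/H}$. For $k=1$ this holds because $S=g$. For $k\ge2$ it follows from the Berry–Esseen inequality.

Condition on a history in this event. Let $i$ attain the maximum in $\psi^\circ$. Let $y$ be its cumulative shipments minus its cumulative demand at time $t$. Put $b=\mu_ir'/2$, so that $b/\sqrt r\to\infty$. Let $W$ be the centered total demand of the other retailers in $(t,H]$. Fix a small $\eta>0$.

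If $y\le\mu_ir-b$, consider the three independent events

$$D_i(t,t')-\mu_i(r-r')\in[b+\sqrt r,\,(1+\eta)b],\qquad D_i(t',H)\le\mu_ir'+\sqrt r,\qquad W\le-(1+2\eta)b .$$

Together they imply $D(H)<v_0$ and $J=L\ge\sqrt r$. The middle event has probability $1-o(1)$.

If $y>\mu_ir-b$, consider the two independent events

$$D_i(t,H)-\mu_ir\in[-(1+\eta)b,\,-b-\sqrt r],\qquad W\ge(1+2\eta)b .$$

Together they imply $D(H)>v_0$ and $J=I\ge\sqrt r$.

By the choice of $i$,

$$\frac{b^2}{2r}\Big(\frac1{\sigma_i^2}+\frac1{\sigma_0^2-\sigma_i^2}\Big)=\frac{r'^2}{4r(\psi^\circ)^2}\le(1-\varepsilon+o(1))\,\theta_k\log H .$$

For small enough $\eta$, (11) shows that the joint event has probability at least $H^{-(1-\varepsilon/2)\theta_k}$ in either case. Therefore

$$\mathrm EJ\ge c\,\frac r{\sqrt H}\,H^{-(1-\varepsilon/2)\theta_k}=\frac{\ell_T^\circ}{\sqrt H}\,H^{\varepsilon\theta_k/2+o(1)} .$$

This exceeds the claimed value by a power of $H$.

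**Step 3: A policy.** Put $r_1=H$ and $r_k=\lceil(1+\varepsilon)\ell_k^\circ\rceil$ for $2\le k\le T$. Let $b_k=\sqrt{r_k}\log H$. Then $r_{k+1}=O(b_k)$, $b_k=o(r_k)$, and $b_{k+1}=o(b_k)$.

Let $S_k$ be the slack at time $t_k$. Call epoch $k$ *decided* if $|S_k|>2b_k/\min_i\pi_i$. Let $k^*$ be the first decided epoch, or $T$ if there is none. Define the cumulative goals

$$\tilde X_{ik}=D_i(t_k)+\mu_i\Big(r_k-\frac{r_{k+1}}2\Big)+\pi_iS_k\quad(k<k^*),$$

$$\tilde X_{ik^*}=D_i(t_{k^*})+\mu_ir_{k^*}+\pi_i'S_{k^*}.$$

Here $\pi_i'=\pi_i$ if $k^*$ is decided, and $\pi_i'=\sigma_i/\sigma_+$ otherwise.

The policy raises each retailer toward its goal as far as stock permits, and it ships nothing after $k^*$. The first goals are positive for large $H$. The goals sum to less than $v_0$ before $k^*$, and to $v_0$ at $k^*$.

Let $W_{ik}$ be retailer $i$'s centered demand in period $k$. By (11), the event $\mathcal G=\{|W_{ik}|\le b_k\text{ for all }i,k\}$ fails with probability smaller than every power of $1/H$. Since $J\le v_0=O(H)$, its complement contributes a negligible amount to $\mathrm EJ$. On $\mathcal G$, we have $|D_i(t_k,H)-\mu_ir_k|\le2b_k$.

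Choose $\eta\in(0,1)$ and $\lambda$ with $1<\lambda<(1-\eta)^2(1+\varepsilon)$. Put

$$A_{ik}=W_{ik}-\pi_i\sum_jW_{jk}.$$

Call period $k<T$ *irregular* if $|A_{ik}|>(1-\eta)\mu_ir_{k+1}/2$ for some $i$. The daily variance of $A_{ik}$ is $\sigma_i^2(1-\pi_i)$. By (11), period $k$ is irregular with probability $O(H^{-\lambda\theta_k})$, independently of $S_k$.

If $\mathcal G$ holds and a period $k<k^*$ is regular, then

$$\tilde X_{i,k+1}-\tilde X_{ik}=A_{ik}+\frac{\mu_ir_{k+1}}2+o(r_{k+1})\ \in\ \big(0,\ (1-\tfrac\eta4)\mu_ir_{k+1}\big). \tag{13}$$

The error term includes the change from $\pi_i$ to $\pi_i'$, which is $O(b_T)$ when it occurs. Goals are therefore met exactly until an irregular period has occurred.

**Step 4: The cost of the policy.** Work on $\mathcal G$.

Suppose first that no period before $k^*$ is irregular. By (13), $X_{ik^*}-X_{ik}\le D_i(t_{k+1},H)$ for every $k<k^*$. Each retailer's largest deficit thus occurs at time $H$, so $L=B_T$.

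If $k^*$ is decided, all the numbers $D_i(H)-X_{ik^*}$ have the sign of $-S_{k^*}$, and $J=0$. If it is not, $J$ equals the nonnegative expression in the definition of $h$, with $x=S_T$ and $m=r_T$. This case contributes at most $\mathrm Eh(S_T)$ to $\mathrm EJ$.

Suppose instead that the first irregular period is $k<k^*$. For $j<k$, period $j$ is regular and epoch $j+1$ is undecided. Hence

$$D_i(t_{j+1})-X_{ij}=A_{ij}-\frac{\mu_ir_{j+1}}2-\pi_iS_{j+1}<0 .$$

Every later deficit is at most $D_i(H)-X_{ik}=O(b_k)$. Thus $J=O(b_k)$.

Epoch $k$ is undecided with probability $O(b_k/\sqrt H)$. This is trivial for $k=1$, and it follows from the Berry–Esseen inequality otherwise. The contribution of this case is therefore

$$O\big(b_k^2H^{-1/2-\lambda\theta_k}\big)=o\big(\ell_T^\circ/\sqrt H\big).$$

By (12), $\mathrm EJ\le(1+\varepsilon+o(1))\kappa\ell_T^\circ/\sqrt H$. Let $\varepsilon\downarrow0$. ∎

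### A.10. Proof of Theorem 4

Constants here depend only on $K$. For $W$ as in Lemma 3, Rosenthal's inequality gives $\mathrm E|W|^3\le C(\sigma^2n)^{3/2}$. Hence

$$\mathrm E|W|\ge\frac{(\mathrm EW^2)^2}{\mathrm E|W|^3}\ge c\sigma\sqrt n .$$

Since $\min_y\mathrm E|W-y|\ge\frac12\mathrm E|W|$, we obtain

$$\Pi\ge c\sigma_+\sqrt q,\qquad e(r,r')\ge e(r,0)-\mu_+r'\ge\sigma_+(c\sqrt r-Kr') . \tag{14}$$

(a) Every calendar skips $(1,0)$. Combine Lemma 2, (2), and (14).

(b) Start from $r_1=H$. While $r_k>\max\{q,C_0\}$, put $r_{k+1}=\lceil4K\sqrt{r_k\log r_k}\rceil$. Here $C_0$ is a large constant. Let $T$ be the index at which the recursion stops, and write $x_k=\log r_k$.

For $k<T$, we have $x_{k+1}\le(1+\delta_k)x_k/2$, where $\delta_k=C(\log x_k)/x_k\le\frac12$. Thus the $x_k$ decrease geometrically, and both $\sum_{k<T}\delta_k$ and $\sum_{k<T}1/x_k$ are bounded. It follows that $x_k\le C2^{-k}\log H$.

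If $T>1$, then $x_{T-1}>\log\max\{q,C_0\}$, which gives $T\le T^*+C$. If $T=1$, the same bound holds because $T^*\ge-1$.

Use the levels $\mu_i(r_k-r_{k+1}/2)$ in (3). For $k<T$, both standardized margins are at least $2\sqrt{x_k}$, so Lemma 3 gives $e(r_k,r_{k+1})\le C\sigma_+/x_k$. Also, $e(r_T,0)\le\sigma_+\sqrt{r_T}\le Cb^*$ and $\Pi\le b^*$. Lemma 1(b) now proves (b).

(c) By (14), there is $c_1\in(0,\frac12]$ such that $e(r,r')\ge c\sigma_+\sqrt r$ whenever $r'\le c_1\sqrt r$. Put $\rho_1=H$ and $\rho_{k+1}=\lfloor c_1\sqrt{\rho_k}\rfloor$ for $k<T$.

Suppose that $(c_1/2)^2H^{2^{1-T}}\ge1$. Induction gives $\rho_k\ge(c_1/2)^2H^{2^{1-k}}$ for $k\le T$. The window principle and Lemma 2 then give

$$1\le\sum_{k=1}^T\frac{3\,\mathrm EM}{c\sigma_+\sqrt{\rho_k}}\le\frac{C\,\mathrm EM}{\sigma_+\sqrt{\rho_T}} ,$$

where we used $\rho_{k+1}\le\rho_k/2$. Thus $\mathrm EL\ge c\sigma_+H^{2^{-T}}$. If the supposition fails, the same inequality follows from (a).

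Hence $\mathrm EL\le Ab^*$ implies $2^{-T}\log H\le C_A'\log(2+q)$, which proves (c). ∎

### A.11. Proof of Theorem 5

Let $\mu$ be the daily mean, and let $W_n$ be one retailer's centered demand over $n$ days. Write $e_1=e/N$, $\nu=1/a_T$, and $x_k=\nu a_{T+1-k}$. The recursion for $a_j$ gives

$$1=x_1>\dots>x_T=\nu a_1,\qquad x_k=\min\{2x_{k+1},\ \nu+(\alpha-1)x_{k+1}\}\le a_1x_{k+1}.$$

For $\alpha<2$, strict monotonicity follows from $a_j<1/(2-\alpha)$. Fix a small $\eta>0$.

**Upper bound.** Let $p=\alpha-\eta>1$, with $p>2$ if $\alpha>2$. We use two standard inequalities.

- For $p\le2$, $\mathrm E|W_n|^p\le Cn$ (von Bahr and Esseen 1965).
- For $p>2$, $\mathrm P\{|W_n|>x\}\le Cnx^{-p}+2e^{-cx^2/n}$ for all $x>0$ (the Fuk–Nagaev inequality; see Nagaev 1979).

They give $\mathrm E(|W_n|-b)^+\le Cnb^{1-p}$, with an additional term $C\sqrt n\,e^{-cb^2/n}$ when $p>2$.

Take $r_1=H$, $r_k=\lceil H^{x_k+\eta}\rceil$ for $2\le k\le T$, and the levels $\mu(r_k-r_{k+1}/2)$. For $k<T$ we have $r_{k+1}^2/r_k\ge cH^\eta$, so the exponential term is negligible. Therefore

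$$e_1(r_k,r_{k+1})\le Cr_kr_{k+1}^{1-p}+o(1)\le H^{\nu+O(\eta)} .$$

Also, $e_1(r_T,0)\le Cr_T^{1/\min\{p,2\}}\le H^{\nu+O(\eta)}$. Apply Lemma 1(b) and (2).

**Lower bound.** We first show that, as $r\to\infty$,

$$e_1(r,r')\ge r\,b^{1-\alpha+o(1)}\quad\text{whenever } r'\le r/2 \text{ and } b\ge\max\{\mu r',\,r^{1/\alpha+\eta}\}. \tag{15}$$

If $y\ge\mu r+b$, the second term in (3) is at least $b\ge rb^{1-\alpha}$. Otherwise the first term is at least $\mathrm E(W_n-2b)^+$, where $n=r-r'$.

Consider the $n$ disjoint events in which a specified day's demand exceeds $4b$ and no other day's demand does. Each has probability $b^{-\alpha+o(1)}$, because $n\mathrm P\{\xi>4b\}\to0$. Given any one of them, the mean of $W_n$ is at least

$$4b-\mu-n\,\mathrm E[\xi;\,\xi>4b]\ge3b .$$

Summing over these events proves (15).

Now take $\rho_k=\lfloor H^{x_k-(k-1)\eta}\rfloor$ for $k\le T$, and $\rho_{T+1}=0$. We check that $e_1(\rho_k,\rho_{k+1})\ge H^{\nu-O(\eta)}$ for each $k$.

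1. If $k<T$ and $x_k=\nu+(\alpha-1)x_{k+1}$, apply (15) with $b=H^{x_{k+1}+\eta}$.
2. If $k<T$ and that equality fails, then $x_k=2x_{k+1}$ and $\alpha>2$. Hence $\rho_{k+1}=o(\sqrt{\rho_k})$. The central limit theorem gives
$$e_1(\rho_k,\rho_{k+1})\ge e_1(\rho_k,0)-\mu\rho_{k+1}\ge c\sqrt{\rho_k},$$
and $x_k\ge2\nu$.
3. If $k=T$, use $e_1(\rho_T,0)\ge c\sqrt{\rho_T}$ when $\alpha>2$. When $\alpha\le2$, apply (15) with $b=\rho_T^{1/\alpha+\eta}$.

By the window principle, some window is skipped with probability at least $1/T$. Lemma 2 gives $\mathrm EL\ge NH^{\nu-O(\eta)}$, and (2) gives $\mathrm EL\ge\Pi/2$. Choose $\eta$ small in terms of $\varepsilon$. ∎
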